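# On the Independence Needed for Auto-Encoder Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoder of an auto-encoder can recover $m$ independent hidden units, of which $k$ are active on average, from $O(k\log m)$ data dimensions when its weights are incoherent. We determine how far the independence assumption can be weakened. If recovery must hold for all $r$-wise independent signals, then up to logarithmic factors the required dimension is $k^{3/2}$ for $r=2$ and $k^{r/(r-1)}$ for $r\ge 3$, or $m$ if that is smaller. The lower bound holds for all dictionaries and all one-layer encoders, tied or not. It is attained by tied, unit-length, block-diagonal weights. We also show that incoherent, nearly tight weights are worse than these by a power of $k$ for every $r\ge2$.

## 1 Introduction

Arpit et al. (2016) treat the decoder of an auto-encoder (AE) as a process that generates data from a sparse signal, and ask when the encoder returns that signal. Their conditions are incoherent weights, rows of unit length, and a bias that removes the data mean. Their recovery theorems assume fully independent hidden units, while their theorem on the whiteness of the data assumes only uncorrelated ones.

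We ask what becomes of recovery between these two assumptions. Our main result gives the optimal data dimension under $r$-wise independence, up to logarithmic factors, for every fixed $r$. No fixed order of independence permits a dimension nearly linear in the sparsity. Uncorrelated binary units already permit a polynomial saving over the worst case, but incoherent, nearly tight weights do not obtain that saving.

## 2 Signal Recovery Between the Random and the Worst Case

Let $W\in\mathbb R^{m\times n}$ have rows $W_i$, and let the data be $x=W^Th$. For continuous signals, the mechanism of Arpit et al. is
$$\hat h=\operatorname{ReLU}\big(W(x-\mathbb E x)+\mathbb E h\big).\tag{1}$$
Their bounds are stated for the average error per unit, but their proofs control all units simultaneously. We study simultaneous recovery, and our lower bounds make no claim about the average error.

Two extremes are understood. For independent units, $n=O(k\log m)$ suffices with nearly tight incoherent weights (Ivanitskiy et al., 2026). For recovery of every $k$-sparse signal with $m$ large, $n$ must be about $k^2$ (Garg et al., 2026). *How much independence moves the dimension from $k^2$ to $k$? And are incoherent weights the right choice along the way?*

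## 3 Data Generation Process

We take $x=W^Th$ without noise, and relax the Bounded Independent Non-negative Sparse (BINS) assumption of Arpit et al.

**Assumption 1** *($r$-wise BINS).* The signal $h$ lies in $[0,1]^m$. Each indicator $\mathbf 1\{h_j>0\}$ has mean $p$, and any $r$ of these indicators are independent. We write $k=pm$.

Let $\mathcal D_r(m,p)$ be the set of such laws on $\{0,1\}^m$. A binary law belongs to it exactly when $\mathbb E\prod_{j\in S}h_j=p^{|S|}$ for all $|S|\le r$. Two points explain the model.

**1.** The class $\mathcal D_2(m,p)$ consists of the uncorrelated binary signals with mean $p$. These satisfy the signal hypothesis of the whiteness theorem (Arpit et al., Theorem 3).

**2.** As in that paper, the weights are fixed and the guarantee must hold for every law in the class. A law that defeats the encoder may therefore depend on $W$.

The moment characterization gives a way of changing $p$ that we use repeatedly.

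**Remark 1.** Let $p\le q\le 1$. Select each unit independently with probability $p/q$, and set the others to zero. If, given the selection, the selected units are $r$-wise independent bits of mean $q$, then the law of $h$ is in $\mathcal D_r(m,p)$.

## 4 Signal Recovery Analysis

**Definition 1.** A *one-layer encoder* consists of $V\in\mathbb R^{m\times n}$ and $\tau\in\mathbb R^m$, and outputs $\hat h_i=\mathbf 1\{(Vx)_i>\tau_i\}$. It is *tied* if $V=W$.

On binary signals this covers any bias and any non-decreasing activation followed by a cut-off, including Sigmoid and ReLU. Put
$$\gamma_1=2,\qquad \gamma_2=\frac32,\qquad \gamma_r=\frac r{r-1}\quad(r\ge3).$$
All proofs are in the appendix.

### 4.1 Lower Bound for Binary Sparse Signals

**Theorem 1** *(Limit of One-Layer Recovery).* Fix $r\ge1$. Let $k$ be sufficiently large in terms of $r$, and let $m\ge8k$. **If**
$$n\le \frac{\min\{m,\;k^{\gamma_r}\}}{(\ln k)^{20}},$$
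**then** for every $W\in\mathbb R^{m\times n}$ and every one-layer encoder, some law in $\mathcal D_r(m,k/m)$ has $\Pr(\hat h\ne h)>1/10$.

**Analysis:** The following informal count, which omits logarithms, explains the exponent. By Remark 1 we may take $m$ only slightly larger than $n$. The low rank of $VW^T$ then forces interference of one of two kinds.

* Large entries yield many disjoint sets of units, each of which can cause an error when its units switch on together. At the smallest scale there are about $m$ such sets, and $r$-wise independence lets each switch on with probability about $p^r$.
* Small entries yield about $mp^2$ nearly orthogonal directions. Along each, the signal can be displaced enough to cause an error with probability about $p^{\lfloor r/2\rfloor}$, without changing its first $r$ moments.

Both constructions succeed when $mp^{\max(r,3)}\gg1$. For $r\ge2$ this is the condition $m\ll k^{\gamma_r}$.

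### 4.2 Matching Recovery of Continuous Sparse Signals

**Theorem 2** *(Block-Diagonal Recovery).* Let $r\ge1$, $m\ge2$, $1\le k\le m$ and $\delta,\varepsilon\in(0,1)$. There is a block-diagonal $W\in\mathbb R^{m\times n}$ with unit rows and
$$n\le C(r,\varepsilon)\,\delta^{-2}k^{\gamma_r}\ln m$$
such that mechanism (1) satisfies $\Pr(\|\hat h-h\|_\infty\le\delta)\ge1-\varepsilon$ for every law obeying Assumption 1.

**Analysis:** Limited independence is enough to bound the number of active units in every block. Each block is then given enough dimensions for the worst case of that load. For $r=2$ there are about $\sqrt k$ blocks of load $O(\sqrt k)$. For $r\ge3$ there are about $k^{r/(r-1)}$ blocks of load less than $r$.

For binary signals $\mathbb Eh=p\mathbf 1$, so taking $\delta=1/3$ and a cut-off of $1/2$ gives one tied encoder for the whole class. The identity matrix always works with $n=m$. Hence:

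> The least dimension in which a one-layer encoder recovers every law in $\mathcal D_r(m,k/m)$ with probability $0.9$ is $\min\{m,k^{\gamma_r}\}$, up to logarithmic factors. Untying the weights or changing the bias does not improve the exponent. Neither does passing from pairwise to three-wise independence.

### 4.3 Properties of Incoherent Weights

Call $W$ *$K$-incoherent* if its rows have unit length and
$$\max_{i\ne j}|W_i^TW_j|\le K\sqrt{\frac{\ln m}{n}},\qquad \|W\|^2\le K\,\frac mn .$$
Here and below, $\|\cdot\|$ applied to a matrix is the operator norm. The second condition is near-tightness. Every $W$ attaining the Welch bound is $1$-incoherent when $m\ge3$.

**Theorem 3** *(Cost of Incoherence).* Fix $r\ge2$ and $K\ge1$. Let $k$ be sufficiently large, $m\ge8k$ and $k\le n\le m/2$. **If** $W$ is $K$-incoherent and
$$n\le \frac{k^{1+1/\lfloor r/2\rfloor}}{(\ln m)^{11}},$$
**then** for every tied encoder, some law in $\mathcal D_r(m,k/m)$ has $\Pr(\hat h\ne h)\ge1/8$.

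**Analysis:** Suppose $m\ge2k^2$ is polynomial in $k$, so that Theorem 1 excludes $n<k$. The exponents of $k$ then compare as follows.

| $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Best weights | $3/2$ | $3/2$ | $4/3$ | $5/4$ | $6/5$ |
| Tied $K$-incoherent weights, at least | $2$ | $2$ | $3/2$ | $3/2$ | $4/3$ |

The gap is strict for every $r\ge2$. For a tight frame, the failing law still generates data with exactly spherical covariance.

> Under limited independence, unit row length and mean subtraction remain compatible with the optimal exponent, but maximal incoherence does not. For uncorrelated units it requires about $k^2$ dimensions, where about $k^{3/2}$ suffice.

### 4.4 Connections with existing work

**Superposition:** The closest results are those of Garg et al. (2026) and Ivanitskiy et al. (2026). The former prove that linear readout of all $k$-sparse signals needs $\Omega(\frac{k^2}{\log k}\log\frac mk)$ dimensions for large $m$, and extend this to thresholds. Our case $r=1$ is an easy analogue, and we share their use of rank bounds with Turán's theorem. The latter analyze tied recovery for independent supports and for worst-case supports. To our knowledge, the optimal dimension was not known for any fixed $r\ge2$.

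**Random dictionaries:** If $W$ is drawn independently of a $k$-sparse signal, $O(k\log m)$ dimensions suffice with no independence among the units (see Vompa, 2026). There the probability is also over $W$, so that result is consistent with ours.

**Limited independence:** The duality between $r$-wise independent laws and polynomials is standard (see Benjamini et al., 2012). Our Lemma 1 is a variant of the estimates of Peled et al. (2011) for the probability that all bits equal one. The load estimates in Theorem 2 are familiar from hashing, where Knudsen and Stöckel (2015) give lower bounds for the largest bucket. Theorem 1 shows that no other linear code with a threshold readout improves on this hashing exponent.

**Moment matching:** Lemma 2 hides variables with Gaussian low-order moments along chosen directions, an idea used by Diakonikolas et al. (2017). It passes from approximate to exact independence by the mixing argument of Alon et al. (2003).

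## 5 Conclusion

We found that 1) one-layer recovery of $r$-wise independent signals requires dimension $\min\{m,k^{\gamma_r}\}$, up to logarithms; 2) the mechanism of Arpit et al. attains this with block-diagonal weights; and 3) the incoherent, nearly tight weights suited to independent signals lose a power of $k$. We have not optimized the logarithms, and we do not claim that Theorem 3 is tight for $r\ge4$.

# Appendix: Proofs

Write $\nu=\lfloor r/2\rfloor$ and $L=\ln m$. Positive constants $c,C$ depend only on $r$, and also on $K$ in Theorem 3. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly in the other parameters.

Let $A=VW^T=(a_{ij})$, which has rank at most $n$, and let $S_i(h)=\sum_{j\ne i}a_{ij}h_j$. With the other units fixed, output $i$ is correct for both values of $h_i$ only if $S_i$ lies in the *window* $(\tau_i-a_{ii},\tau_i]$. The window is empty if $a_{ii}\le0$. If $a_{ii}>0$, we divide row $i$ and $\tau_i$ by $a_{ii}$. Then $a_{ii}=1$, and two values of $S_i$ at distance at least $1$ cannot both lie in the window.

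We use the inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ and the matrix Chernoff bound (Tropp, 2012) in the following form. If $Y_j$ are independent positive semidefinite $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j\|\le b$, then for $L\ge e$,
$$\Pr\Big(\Big\|\sum_jY_j\Big\|>Lb\Big)\le d\,(e/L)^L.\tag{2}$$
Note that $m(e/L)^L=o(1)$.

## A.1 Two constructions of $r$-wise independent laws

**Lemma 1.** Let $M\ge r$ and $0<\eta\le1/4$. For every exchangeable law $Q$ on $\{0,1\}^M$ there is a law $Q'$ such that
$$\pi Q+(1-\pi)Q'\in\mathcal D_r(M,\eta),\qquad \pi=c\,\eta^r\max(1,M\eta)^{-\nu}.$$

*Proof.* Let $X\sim\operatorname{Bin}(M,\eta)$ and $\lambda=M\eta$. An exchangeable law is in $\mathcal D_r(M,\eta)$ exactly when its number of ones has the same first $r$ moments as $X$. By Farkas' lemma, $Q'$ exists if $\mathbb EP(X)\ge\pi\max_{\{0,\dots,M\}}P$ for every polynomial $P$ of degree at most $r$ that is non-negative on $\{0,\dots,M\}$. Normalize $\mathbb EP(X)=1$, and let $\lambda_0$ be a large constant.

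Suppose $\lambda\le\lambda_0$. For $x=0,\dots,r$ we have $\Pr(X=x)\ge(\lambda/r)^xe^{-2\lambda_0}\ge c\lambda^r$, so $P(x)\le C\lambda^{-r}$. Lagrange interpolation gives $\max P\le CM^r\lambda^{-r}=C\eta^{-r}$.

Suppose $\lambda>\lambda_0$, and put $y=(x-\lambda)/\sqrt\lambda$. By the Berry–Esseen theorem, each range $2a\le y\le2a+1$, for $a=0,\dots,r$, has probability at least $c$. Each therefore contains a point where $0\le P\le1/c$. Interpolating at these separated points gives
$$P=\sum_{d\le r}\alpha_dy^d,\qquad |\alpha_d|\le C.$$
If $r$ is odd, the inequalities $P(0)\ge0$ and $P(\lceil2\lambda\rceil)\ge0$ also give $|\alpha_r|\le C/\sqrt\lambda$. Since $|y|\le\sqrt\lambda/\eta$ on $[0,M]$, either parity yields $\max P\le C\eta^{-r}\lambda^\nu$. ∎

**Lemma 2.** Let $r\ge2$, $p\le1/8$ and $I\subseteq F\subseteq[m]$, with $a_{ii}=1$ and $|a_{ij}|\le1$ for $i,j\in F$. Let $R\ge1$, and suppose $N:=L^{r+1}R^\nu\le p|I|$. Suppose $U=(u_{ij})\in\mathbb R^{I\times F}$ satisfies:

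* **(a)** $u_{ii}=0$, $|u_{ij}|\le p$, and $\sum_ja_{ij}u_{ij}\ge L^3$ for every $i\in I$;
* **(b)** every row and column of $U$ has squared length at most $pR$, and $\|U\|^2\le pR|I|/N$.

Then for large $m$, some law in $\mathcal D_r(m,p)$ has $\Pr(\hat h\ne h)\ge1/8$.

*Proof.* **Step 1: sampling.** Put each element of $I$ in a set $Z$ with probability $N/|I|\le p$. Put each element of $F$ in a set $B$ with probability $p$. All these choices are independent. Select $Z\cup B$, and select further units independently so that every unit is selected with probability exactly $2p$. By Remark 1, it suffices to give the selected units $r$-wise independent fair bits.

Let $w_i\in\mathbb R^B$ be row $i$ of $U/p$, restricted to $B$. Its entries lie in $[-1,1]$. We apply (2) three times, and each conclusion holds with probability $1-o(1)$.

1. With $d=1$, $b=R$ and a union bound, we get $\|w_i\|^2\le LR$ for all $i\in I$.
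2. The columns of $U/p$ have squared length at most $R/p\le R|I|/N$, and $p\|U/p\|^2\le R|I|/N$. Sampling the columns thus gives $\|\sum_{i\in I}w_iw_i^T\|\le LR|I|/N$.
3. Given such a set $B$, sampling the rows with $b=LR$ gives
$$\Big\|\sum_{i\in Z}w_iw_i^T\Big\|\le z^2,\qquad z:=L\sqrt R.\tag{3}$$

**Step 2: a variable with a rare large value.** We construct a symmetric variable $\xi$ with $|\xi|\le z$ and $\Pr(|\xi|=z)=1/N$, whose first $r$ moments are those of a standard Gaussian.

The Gauss–Hermite law on $2\nu+2$ nodes $\pm x_0,\dots,\pm x_\nu$ has positive weights and matches these moments. Let $\ell_a$ be the Lagrange basis polynomials for the points $x_a^2$. Put total mass $1/N$ on $\pm z$, and subtract total mass $\ell_a(z^2)/N$ from $\pm x_a$, symmetrically. This preserves the moments of orders $0,2,\dots,2\nu$, and the odd moments vanish. The weights stay positive because $|\ell_a(z^2)|/N\le Cz^{2\nu}/N\le C/L$.

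**Step 3: the law.** Let $\xi_i$, $i\in I$, be independent copies of $\xi$. When (3) holds, set
$$X=\frac1z\sum_{i\in Z}\xi_iw_i+\Gamma,\qquad \Gamma\sim\mathcal N\Big(0,\ \mathrm{Id}-z^{-2}\sum_{i\in Z}w_iw_i^T\Big),$$
with $\Gamma$ independent of the $\xi_i$. For $j\in B$ put $h_j=\mathbf 1\{\omega_j\le X_j/L^2\}$, where the $\omega_j$ are independent and uniform on $[-1,1]$. Give the other selected units independent fair bits. When (3) fails, give all selected units independent fair bits.

Condition on a selection satisfying (3). Each $X_j$ has variance $1$ and is the sum of a Gaussian and independent centered terms bounded by $1$. Hence $\mathbb Ee^{\pm X_j}\le e$, and
$$\Pr(\|X\|_\infty>L^2)\le 2em\,e^{-L^2}.\tag{4}$$
The mixed moments of $X$ up to order $r$ are those of $\mathcal N(0,\mathrm{Id})$. So $\mathbb E\prod_{j\in S}X_j=0$ for $S\subseteq B$ with $1\le|S|\le r$.

Given $X$, the signs $2h_j-1$ are independent, with means $X_j/L^2$ clipped to $[-1,1]$. By (4) and Cauchy–Schwarz, the biases $\beta_S=\mathbb E\prod_{j\in S}(2h_j-1)$ of these sets satisfy
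$$\sum_S|\beta_S|\le Cm^{r+1/2}e^{-L^2/2}=o(1).$$
For each $S$, mix in with relative weight $|\beta_S|$ the uniform law conditioned on $\prod_{j\in S}(2h_j-1)=-\operatorname{sgn}\beta_S$. This cancels all these biases exactly and changes the law by $o(1)$ in total variation. It remains to bound the failure probability before this correction.

**Step 4: failure.** With probability $1-(1-1/|I|)^{|I|}\ge1-1/e$, some $i\in Z$ has $|\xi_i|=z$. Condition on the least such index $i$. This conditioning is independent of $B$ and of the sign of $\xi_i$.

Define $X^\pm$ and $h^\pm$ by setting $\xi_i=\pm z$ and keeping all other randomness. Then $h$ is $h^+$ or $h^-$ according to an independent fair sign, and $X^+-X^-=2w_i$.

Outside an exceptional event of probability $o(1)$, (3) holds and $\|X^\pm\|_\infty\le L^2$. In that case
$$h_j^+-h_j^-=\operatorname{sgn}(u_{ij})\,\zeta_j\qquad(j\in B),$$
where, over the randomness of $\omega$, the $\zeta_j$ are independent bits of mean $|u_{ij}|/(pL^2)$. On the exceptional event, define the $\zeta_j$ by fresh coins with the same means. Put $\zeta_j=0$ for $j\notin B$. After averaging over $B$, the $\zeta_j$ are independent bits of mean $|u_{ij}|/L^2$.

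Thus, with probability $1-o(1)$, the difference $S_i(h^+)-S_i(h^-)$ equals
$$\Delta=\sum_{j\in F}a_{ij}\operatorname{sgn}(u_{ij})\,\zeta_j.$$
This is a sum of independent terms bounded by $1$, and $\mathbb E\Delta\ge L$ by (a). So $\Pr(|\Delta|<1)=o(1)$, by Chebyshev's inequality if $\operatorname{Var}\Delta\le L$ and by Berry–Esseen otherwise.

When the difference is at least $1$ in absolute value, the fair sign puts $S_i(h)$ outside its window with probability at least $1/2$. With probability at least $7/8$ we have $i\notin B$, and then $h_i$ is an independent fair bit. Altogether,
$$\Pr(\hat h\ne h)\ge\Big(1-\frac1e\Big)\cdot\frac78\cdot\frac14-o(1)\ge0.138-o(1).$$
This exceeds $1/8$ for large $m$, also after the correction. ∎

## A.2 Every matrix of low rank admits one of the constructions

**Proposition 1.** Let $r\ge3$ and $p\le1/8$, and let $m$ be large. If $mp^r\ge L^{8r}$ and $\operatorname{rank}A\le m/L^5$, then some law in $\mathcal D_r(m,p)$ has $\Pr(\hat h\ne h)\ge1/8$.

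*Proof.* Suppose first that at least half the units have $a_{ii}\le0$. Select units with probability $2p$ and give them independent fair bits. With probability $1-o(1)$ some selected unit has an empty window, and that unit errs with probability at least $1/2$. So assume that $F_0=\{i:a_{ii}=1\}$ has more than $m/2$ elements.

Put $H=\lceil L^4\rceil$. A *scale* is a number $t\in\{1,2,4,\dots\}$ with $t\le1/(4p)$. There are at most $L$ scales, since $p^{-3}\le m$. A *cluster of scale $t$* is a unit $i$ together with a set $J\not\ni i$ of $10Ht^2$ units, such that the entries $a_{ij}$, $j\in J$, have a common sign and satisfy $|a_{ij}|\ge1/(Ht)$.

**Case 1: every subset of $F_0$ of size at least $m/4$ contains a cluster.**

*The law on one cluster.* Split $J$ into $T=10Ht$ groups of size $t$. Put $\eta=1-(1-p)^t$, so that $\eta\ge p$ and $pt/2\le\eta\le pt\le1/4$. Let $Q$ choose $\theta\in\{0.4,0.6\}$ uniformly and then draw $T+1$ independent bits of mean $\theta$. Draw $(y_0,\dots,y_T)$ from the mixture in Lemma 1. Say that the cluster *fires* when the component $Q$ is used.

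Set $h_i=y_0$. If $y_g=0$, set group $g$ to zero. If $y_g=1$, draw that group independently from $\operatorname{Bernoulli}(p)^t$ conditioned on being non-zero. Any $r$ units depend on at most $r$ of the bits $y_g$. So the units of the cluster are $r$-wise independent, with mean $\eta$ at $i$ and mean $p$ on $J$.

Since $(T+1)\eta\le11Hpt^2$, the firing probability $\pi$ satisfies
$$\frac{\pi}{|J|}\ge \frac{c}{H^{\nu+1}}\cdot\frac{p^rt^{r-2}}{\max(1,pt^2)^\nu}\ge\frac{c\,p^r}{H^{\nu+1}}.\tag{5}$$
The last step is immediate if $pt^2\le1$. Otherwise the second factor equals $p^{r-\nu}t^{r-2-2\nu}$. The exponent of $t$ is negative and $t\le1/p$, so this is at least $p^{\nu+2}$. Finally, $\nu+2\le r$ because $r\ge3$.

*Combining clusters.* Start with the pool $F_0$. While at least $m/4$ units remain in the pool, perform the following round.

1. Choose a cluster $(i,J)$ in the pool, and remove $i$ from the pool.
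2. With probability $p/\eta$, *install* the cluster and remove $J$ as well. Otherwise set $h_i=0$.

Afterwards, draw the installed clusters independently from the laws above. Give all unassigned units independent bits of mean $p$.

To check $r$-wise independence, give every unit a current mean, initially $p$. A round changes only the mean of $i$, to $\eta$ or $0$, and preserves its expectation. The product of the current means over any fixed set $S$ is therefore a martingale. Given all the rounds, the units are $r$-wise independent with their final means. Hence $\mathbb E\prod_{j\in S}h_j=p^{|S|}$ for $|S|\le r$.

*Some cluster fires.* In each round, the conditional expected size of the installed set $J$ is $(p/\eta)|J|\ge10H$. These sizes sum to at most $m$, so the expected number of rounds is at most $m/(10H)$. With probability $1-o(1)$ there are at most $m/8$ rounds. More than $m/4$ units are removed in all, so the installed sets $J$ then have total size at least $m/8$. By (5), their firing probabilities sum to at least
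$$c\,mp^rH^{-\nu-1}\ge c\,L^{8r-4\nu-4}\to\infty.$$
Thus some cluster fires with probability $1-o(1)$.

*Failure.* Condition on the rounds, on the first cluster $(i,J)$ that fires, and on all units outside it. Couple the two values of $\theta$ monotonically, using the same non-zero contents for each group. The number of groups that are on for $\theta=0.6$ and off for $\theta=0.4$ is $\operatorname{Bin}(T,0.2)$. With probability $1-o(1)$ it is at least $T/10=Ht$, and then the two values of $S_i$ differ by at least $1$.

So $S_i$ is outside its window with probability at least $1/2-o(1)$. Given $\theta$ and $S_i$, the bit $h_i$ takes each value with probability at least $0.4$. The failure probability is at least $0.2-o(1)$.

**Case 2: some $F_1\subseteq F_0$ of size at least $m/4$ contains no cluster.**

*The large entries are few.* Within $F_1$, for every scale $t$, each row has fewer than $20Ht^2$ off-diagonal entries of magnitude at least $1/(Ht)$. Join $i\ne j$ in $F_1$ if $|a_{ij}|$ or $|a_{ji}|$ is at least $1/H$. This graph has average degree below $40H$. By Turán's theorem it has an independent set $F$ with
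$$|F|\ge\frac{|F_1|}{40H+1}\ge\frac m{164H}.$$
Within $F$, all off-diagonal entries have magnitude below $1/H$. For a scale $t\ge2$, the entries of a row with magnitude in $[1/(Ht),2/(Ht))$ have squares summing to at most $80/H$. The largest scale exceeds $1/(8p)$. Therefore
$$\sum_{j\in F\setminus\{i\}:\ |a_{ij}|\ge8p/H}a_{ij}^2\le\frac{80L}{H}\qquad(i\in F).\tag{6}$$

*The matrix $U$.* Let $A_F$ be the principal submatrix on $F$, and let $\Pi$ be the orthogonal projector onto its row space. We have $\operatorname{tr}\Pi\le m/L^5\le|F|/4$. So $I=\{i\in F:\Pi_{ii}\le1/2\}$ has at least $|F|/2$ elements. From $A_F\Pi=A_F$ we get
$$\sum_{j\ne i}a_{ij}\Pi_{ij}=1-\Pi_{ii}\ge\frac12\qquad(i\in I).$$

Put $\beta=p/(4L^3)$. Let $\Pi'$ keep the off-diagonal entries of $\Pi$ of magnitude above $\beta$, and be zero elsewhere. The rows of $\Pi$ have length at most $1$, so the rows of $\Pi'$ have $\ell^1$ norm at most $1/\beta$. As $\Pi'$ is symmetric, also $\|\Pi'\|\le1/\beta$. Splitting at $|a_{ij}|=8p/H$ and using (6),
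$$\Big|\sum_ja_{ij}\Pi'_{ij}\Big|\le\sqrt{\frac{80L}H}+\frac{8p}{H\beta}=o(1).$$

Let $U$ consist of the rows in $I$ of $4L^3(\Pi-\operatorname{diag}\Pi-\Pi')$. The last two displays and the choice of $\beta$ give condition (a) of Lemma 2.

The rows and columns of $U$ have squared length at most $16L^6$, so take $R=16L^6/p$. Also
$$\|U\|\le4L^3(2+1/\beta)\le48L^6/p.$$
The remaining hypotheses of Lemma 2 therefore follow from $N\le p^2|I|/(144L^6)$. To check this inequality, use $\nu+2\le r$ to get
$$N\le CL^{4r+1}p^{-\nu},\qquad \frac{p^2|I|}{L^6}\ge\frac{c\,p^2m}{L^{10}}\ge c\,L^{8r-10}p^{-\nu}.$$
Since $8r-10>4r+1$ for $r\ge3$, it holds for large $m$, and Lemma 2 applies. ∎

## A.3 Proof of Theorem 1

**The case $r\ge3$.** Put $\ell=\ln k$ and
$$q=\max\big\{p,\ (\ell^{9r}/k)^{1/(r-1)}\big\},$$
so that $q\le1/8$ for large $k$. Select units independently with probability $p/q$. With probability tending to $1$ as $k\to\infty$, their number $m_1$ lies in $[k/(2q),2k/q]$. We have
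$$\frac{\min\{m,k^{\gamma_r}\}}{\ell^{14}}\le\frac kq\le k^{3/2}.$$
For large $k$ and such $m_1$, it follows that $m_1\ge4k$, that $\ln m_1\le2\ell$, and that
$$m_1q^r\ge\tfrac12\ell^{9r}\ge(\ln m_1)^{8r},\qquad n\le\frac{m_1}{(\ln m_1)^5}.$$
For each such selection, apply Proposition 1 to the selected principal submatrix, with parameters $(m_1,q)$. For other selections use independent bits of mean $q$. By Remark 1 the resulting law is in $\mathcal D_r(m,p)$. Its failure probability is at least $1/8$ times a factor tending to $1$, and so exceeds $1/10$.

**The case $r=2$.** This follows from $\mathcal D_3(m,p)\subseteq\mathcal D_2(m,p)$ and $\gamma_2=\gamma_3$.

**The case $r=1$.** Put $t=\lceil\sqrt{10n}\rceil$. We claim that any $10n$ units support a misrecovered signal with at most $t+1$ ones.

If one of these units has an empty window, then $0$ or the corresponding basis vector $e_i$ is misrecovered. Otherwise, the trace–rank inequality gives a row $i$ of this submatrix whose off-diagonal squares sum to at least $9$. Let $s$ be the sum of its $t$ largest off-diagonal magnitudes. Then
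$$9\le s^2+10n(s/t)^2\le2s^2,$$
so $s>2$. Hence some set $J\not\ni i$ of at most $t$ units has $|\sum_{j\in J}a_{ij}|>1$. One of $0$, $e_i$, $\mathbf 1_J$ and $\mathbf 1_J+e_i$ is then misrecovered, which proves the claim.

For large $k$ we have $10n\le m/2$ and $\lceil m/k\rceil(t+1)\le m/2$. So we can find $\lceil m/k\rceil$ misrecovered signals with disjoint supports, allowing the zero signal to repeat. A uniform choice among them has means $q_j\le p$. Its equal mixture with the product law of means $2p-q_j$ lies in $\mathcal D_1(m,p)$ and fails with probability at least $1/2$. ∎

## A.4 Proof of Theorem 2

Split the units into $D\le m$ blocks of size at most $2m/D$. Let $Y_b$ be the number of active units in block $b$, and let $\lambda_b=\mathbb EY_b\le2k/D$. We choose $D$ and $\Lambda$ so that
$$\Pr\big(\max_b(Y_b+\lambda_b)\le\Lambda\big)\ge1-\varepsilon.\tag{7}$$

* For $r=1$, take $D=1$ and $\Lambda=2k/\varepsilon$, and apply Markov's inequality.
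* For $r=2$, take $D=\lceil\sqrt k\rceil$. Pairwise independence gives $\mathbb E\sum_b(Y_b-\lambda_b)^2\le k$. So $\Lambda=(4+\varepsilon^{-1/2})\sqrt k$ works.
* For $r\ge3$, take $D=\lceil((2k)^r/\varepsilon)^{1/(r-1)}\rceil$. If $D>m$, the identity matrix proves the theorem. Otherwise $\lambda_b\le1$ and $\sum_b\Pr(Y_b\ge r)\le D(2k/D)^r\le\varepsilon$. So $\Lambda=r$ works.

Give each block its own $d=\lceil4\Lambda^2\delta^{-2}\ln m\rceil$ coordinates. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product exceeding $\delta/\Lambda$ in magnitude with probability at most $2m^{-2}$. By a union bound, we can fix unit rows with $|W_i^TW_j|\le\delta/\Lambda$ for all $i\ne j$ in the same block. Rows in different blocks are orthogonal.

The pre-activation of unit $i$ in (1) is
$$h_i+\sum_{j\ne i}W_i^TW_j\,(h_j-\mathbb Eh_j).$$
For $i$ in block $b$, the sum has magnitude at most $(\delta/\Lambda)(Y_b+\lambda_b)$. This is at most $\delta$ on the event in (7). ReLU does not increase the distance to $h_i\ge0$. In each case $n=Dd\le C(r,\varepsilon)\delta^{-2}k^{\gamma_r}\ln m$. ∎

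## A.5 Proof of Theorem 3

Here $A=WW^T$, so $a_{ii}=1$ and $|a_{ij}|\le1$. Let $s_i=\sum_{j\ne i}a_{ij}^2$. Each $s_i$ is at most $\|W\|^2\le Km/n$. By the trace–rank inequality, their average is at least $m/n-1\ge m/(2n)$. Hence $I=\{i:s_i\ge m/(4n)\}$ has at least $m/(4K)$ elements.

We apply Lemma 2 with $F=[m]$ and $R=16KL^6n/k$. Let $U$ consist of the rows in $I$ of $(4L^3n/m)(A-\mathrm{Id})$.

For (a), we have $\sum_ja_{ij}u_{ij}=(4L^3n/m)s_i\ge L^3$. Since $n\le k^2/L^{11}$, we also have $|u_{ij}|\le4KL^{7/2}\sqrt n/m\le p$.

For (b), the rows and columns have squared length at most $16KL^6n/m=pR$. The bound on $n$ and the inequality $r+1\le2\nu+2<5\nu$ give
$$N=L^{r+1}R^\nu\le(16K)^\nu L^{r+1-5\nu}\,k=o(k).$$
So for large $k$ we have $N\le k/(4K)\le p|I|$. Using $n\ge k$, we also get
$$\|U\|^2\le16K^2L^6\le\frac{4L^6n}{N}\le\frac{pR|I|}{N}.$$
Lemma 2 now gives the result. ∎
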